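# Minimizing Convex Functions of Small Description with Few Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Bisection, golden-section search, their convex refinements and cutting-plane methods all have query bounds proportional to $\log(1/\varepsilon)$. For arbitrary convex functions this cannot be improved. We show that it can be improved exponentially when the function is computed by a short program with unknown real constants, at a cost polynomial in the length of the program.

Let $f$ be a 1-Lipschitz convex function on a cube, taken from a known semialgebraic family of size $s$. Examples are unknown arithmetic circuits with max gates, and value functions of unknown linear or semidefinite programs. We count queries for exact function values, and do not count computation.

If the family is piecewise linear, $\Delta$-Vertex finds an exact minimizer with $s^{O(1)}$ queries. The bound involves no bit length and no condition number, and $f$ may have exponentially many pieces.

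In general, $\Delta$-Frame finds an $\varepsilon$-minimizer with $s^{O(1)}\log\log(1/\varepsilon)$ queries. It needs no smoothness, growth or uniqueness assumption.

The double logarithm is necessary already for line search on piecewise quadratics. Convexity is also necessary: unimodal functions with three linear pieces require $\Omega(\log(1/\varepsilon))$ queries.

## 1 Introduction

We study how many evaluations are needed to minimize a convex function that is available only as a black box.

In one dimension, Orseau and Hutter (2023) use convexity to confine the minimum to an *optimality region*, whose height, the $y^*$-gap, tells the search when to stop (see also den Boef and den Hertog, 2007). They are motivated by piecewise-linear functions and max-compositions. In their experiments, convexity saves a constant factor over methods for unimodal functions. Can it save more?

Over all Lipschitz convex functions it cannot, because $\Omega(\log(1/\varepsilon))$ queries are necessary (Nemirovski and Yudin, 1983). In dimension $d$, about $d^2\log(1/\varepsilon)$ values suffice, up to a factor $\log d$ (Protasov, 1996). A nearly quadratic dependence on $d$ is necessary for deterministic methods (Kerger, 2026). However, the functions that force $\log(1/\varepsilon)$ queries become more complicated as $\varepsilon$ decreases, while an actual objective is computed by a program of fixed length.

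Faster local convergence is known under regularity assumptions. Lemaréchal and Mifflin (1982) give a superlinear line search, and Mifflin and Sagastizábal (2012) recount the search for a multivariate analogue. Later methods assume a nondegenerate maximum of smooth functions (Lewis and Wylie, 2019), or sharpness and a known optimal value (Charisopoulos and Davis, 2022), or use higher-order models with a growth condition (Gebken and Ulbrich, 2026). These guarantees depend on the conditioning of the instance. Similarly, polynomial query bounds for exact polyhedral optimization involve the bit length of the data (Grötschel et al., 1988) or a condition number (Dadush et al., 2022).

We remove these dependencies for 1-Lipschitz convex functions on a cube that belong to a known semialgebraic family of size $s$ with $p$ real parameters. For piecewise-linear families, $s^{O(1)}$ exact values give an exact minimizer (Theorem 4). For general families,

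$$O\big(p^2d^9\log(2d)\,\log\log(1/\varepsilon)\big)+s^{O(1)}$$

exact values give an $\varepsilon$-minimizer (Theorem 8). Thus polynomially many queries yield exponentially many digits. The leading term is unchanged when exponentials and logarithms are allowed, with an additive constant that depends on the family (Theorem 9).

We then show that $\Omega(p\log\log(1/\varepsilon))$ queries can be necessary for small $\varepsilon$, even when $d=1$. For unimodal functions, a short description does not remove the factor $\log(1/\varepsilon)$ (Theorems 11 and 12). On functions of small description, convexity therefore saves an exponential factor.

Our results concern information, and we claim no efficient running time. In this respect they resemble the shallow decision trees of Meyer auf der Heide (1984) and Grigoriev (2000). We borrow four ideas: dimension counting for parameter identification (Sontag, 2002), centerpoint cuts (Basu and Oertel, 2017), the halving algorithm (Littlestone, 1988), and the proof method of the quantitative Sard theorem (Yomdin, 1983). The main new step shows that a convex function whose answers reveal nothing about its parameters has few possible positions for its sublevel sets.

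## 2 Notation and Background

Let $Q=[-1,1]^d$, and let $B$ be the Euclidean unit ball. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $\log$ for $\log_2$.

A *family* $(f_\theta)_{\theta\in\Theta}$, with $\Theta\subseteq\mathbb R^p$ and $p\ge1$, consists of convex functions on $Q$ that are 1-Lipschitz for $\|\cdot\|_\infty$. Any other known Lipschitz bound reduces to this by scaling. The algorithm knows the family, but not its member $f$. A query at $x\in Q$ returns the real number $f(x)$. We write $f^*=\min_Q f$, and call $x$ an $\varepsilon$-minimizer if $f(x)\le f^*+\varepsilon$.

Let $y^{\rm low}$ be the lowest value observed. Given a set $\mathcal B$ of affine minorants of $f$, the optimality region is

$$\Delta=\{(x,y): x\in Q,\ \max_{\ell\in\mathcal B}\ell(x)\le y\le y^{\rm low}\}.$$

Its height, the $y^*$-gap, is at least $y^{\rm low}-f^*$.

A subset of $\mathbb R^N$ has *size at most $s$* if $N\le s$ and membership is determined by the signs of at most $2^s$ polynomials of degree at most $2^s$. Their coefficients are arbitrary reals. The size of a family is the size of its graph $\{(\theta,x,f_\theta(x))\}$. Given a family of size $s$, we call a set *simple* if its size is $s^{O(1)}$.

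We use the following facts from Basu, Pollack and Roy (2006, Chapters 5, 7 and 14) and van den Dries (1998).

* **(F1) Quantifier elimination.** Take a Boolean combination of $2^{s^{O(1)}}$ simple conditions in $s^{O(1)}$ variables. Applying a bounded number of quantifier blocks to it gives a simple set.
* **(F2) Counting.** A simple set has at most $2^{s^{O(1)}}$ connected components, and each is path-connected. Any $m$ polynomials of degree at most $\delta$ in $p$ variables realize at most $(O(m\delta))^p$ sign patterns.
* **(F3) Cells and dimension.** Semialgebraic sets and maps have finite cylindrical $C^1$ cell decompositions. If all fibers of a semialgebraic surjection $A\to A'$ have dimension $k$, then $\dim A=\dim A'+k$.

We nest (F1) only a bounded number of times, so all exponents $O(1)$ are absolute constants.

Every finite multiset in $\mathbb R^N$ has a *centerpoint* in its convex hull: each closed halfspace containing that point contains at least a fraction $1/(N+1)$ of the multiset (Rado, 1946).

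**Example 1 (Short programs).** Consider all circuits with $t$ gates from $+,-,\times,/,\sqrt{\cdot},\max$ and with arbitrary real constants. The constants are parameters, and one more parameter indexes the $(t+d)^{O(t)}$ wirings. Quantify existentially over the gate values. Keep only those parameters for which the output is defined, convex and 1-Lipschitz on $Q$. By (F1), this family has size $(t+d)^{O(1)}$. Allowing only sums, constant multiples and max gives a piecewise-linear family, which covers ReLU networks with convex output.

The same argument applies to

$$f(x)=\min_w\{\langle c,w\rangle: Aw\le b+Cx\},$$

with all data unknown, and to its semidefinite analogue. The size is polynomial in the number of entries. Even for $d=1$, the linear version can have exponentially many pieces (Murty, 1980).

## 3 Algorithms for convex minimization with function queries

We first describe a mechanism that both algorithms use. We then treat piecewise-linear families, and after that general ones.

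### 3.1 Expected values and surprises

In this subsection the domain is $Q$ or $\mathbb R^d$, and the Lipschitz constant is at most 6.

The algorithms keep a set $V\subseteq\Theta$ that contains the true parameter. Initially $V=\Theta$. The set of *expected values* is

$$E=\big\{(x,y):\ \dim\{\theta\in V:f_\theta(x)=y\}=\dim V\big\}.$$

A query with $(x,f(x))\notin E$ is a *surprise*. At a surprise we replace $V$ by $\{\theta\in V:f_\theta(x)=f(x)\}$, abandon the current computation, and begin a new *phase*. Each surprise lowers $\dim V$, so **there are at most $p+1$ phases**. It remains to make each phase end quickly, with either a surprise or a solution.

The set $V$ is defined by at most $p$ recorded values, so it is simple. A semialgebraic set has dimension at least $k$ exactly when some affine image of it contains the unit ball of $\mathbb R^k$. Hence $E$ is simple, by (F1).

Each $x$ has finitely many expected values. Otherwise they would contain an interval, and (F3) would give $\dim V\ge\dim V+1$. By cell decomposition, there is therefore an open dense subset $U$ of the domain over which $E$ is locally a finite union of disjoint $C^1$ graphs. We call these graphs *sheets*.

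Let $Z$ be the set of triples $(x,y,g)$ such that $(x,y)\in E$ and

$$y'-y=\langle g,x'-x\rangle+o(\|x'-x\|)\qquad\text{as }(x',y')\to(x,y)\text{ in }E.$$

By (F1), $Z$ is simple. By definition, every $C^1$ curve in $Z$ satisfies

$$\dot y=\langle g,\dot x\rangle. \tag{1}$$

**Lemma 2 (Probes).** Let $x\in U$ and $\delta>0$. With $2d+1$ queries, we meet a surprise or obtain $(x,f(x),g)\in Z$ with $g$ within $\delta$ of every subgradient of $f$ at $x$.

*Proof.* Query $x$. Unless this is a surprise, $f(x)=\sigma(x)$ for a unique sheet $\sigma$. Next query the points $x\pm\eta e_j$. Their values are within $6\eta$ of $f(x)$, so for small $\eta$ each is a surprise or lies on $\sigma$.

By convexity, the $j$th coordinate of any subgradient lies between the backward and forward difference quotients. Both quotients of $\sigma$ tend to $\partial_j\sigma(x)$ as $\eta\to0$. Take $g=\nabla\sigma(x)$. A sufficiently small $\eta$ can be chosen from $E$, $x$ and $\delta$ alone. ∎

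A *$\delta$-cut at $x$* is an affine function $\ell$ with $\ell(x)\ge f(x)-\delta$ and $\ell\le f$ on a prescribed bounded set. To obtain one for $\delta>0$, probe accurately enough at a point $x'\in U$ close to $x$, and take $\ell=f(x')+\langle g,\cdot-x'\rangle-\delta/2$.

Cuts let us compete with a large finite set of points.

```
def search(S):
  while S is not empty:
    c = a centerpoint of S
    query f(c), and get a δ-cut ℓ at c that is valid on S
    remove from S all v with ℓ(v) ≥ ℓ(c)
  return the centerpoint c with the lowest value
```

**Lemma 3 (Finite sets).** Barring a surprise, `search(S)` uses at most $1+(d+1)\ln|S|$ cuts. It returns $c\in\operatorname{conv}S$ with $f(c)\le\min_Sf+\delta$.

*Proof.* Each cut removes at least a fraction $1/(d+1)$ of the remaining points. If the cut at $c$ removes $v$, then $f(v)\ge\ell(v)\ge\ell(c)\ge f(c)-\delta$. ∎

### 3.2 $\Delta$-Vertex: Exact minimization of piecewise-linear functions

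Suppose that every member of the family is piecewise linear. Let $\mathcal A$ be the set of affine functions whose graph over some nonempty open set lies in $E$.

Consider the hyperplanes in $\mathbb R^{d+1}$ given by these graphs and by the equations $x_j=\pm1$. Let $S$ consist of the origin and of all points of $Q$ that are projections of vertices of this arrangement. A phase of $\Delta$-Vertex runs `search(S)`, with exact cuts taken from $\mathcal A$.

**Theorem 4 ($\Delta$-Vertex is exact).** For a piecewise-linear family of size $s$, $\Delta$-Vertex returns an exact minimizer after $s^{O(1)}$ function queries.

*Proof.* We first bound $|S|$. Since $E$ has empty interior, it lies in the zero set of the product of its nonzero defining polynomials. For each $\ell\in\mathcal A$, the polynomial $y-\ell(x)$ divides that product. Hence $|\mathcal A|\le2^{s^{O(1)}}$, and

$$|S|\le1+(|\mathcal A|+2d)^{d+1}\le2^{s^{O(1)}}.$$

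Next we show that the sheets are locally affine on an open dense set. Let $\sigma$ be a sheet over an open ball $O$. The set $\{(x,\theta)\in O\times V:f_\theta(x)=\sigma(x)\}$ has dimension $d+\dim V$. By (F3), its fiber over some $\theta$ has dimension $d$. Thus $\sigma$ agrees with $f_\theta$ on an open set, and is affine on a smaller one. This holds for every such ball, so we can shrink $U$ to an open dense set over which all sheets are locally members of $\mathcal A$.

To obtain an exact cut at $c\in Q$, first query $f(c)$. Then choose $x'\in U$ so close to $c$ that

$$\ell(c)\ne f(c)\ \Longrightarrow\ \ell(x')\ne f(x')\qquad\text{for all }\ell\in\mathcal A.$$

This is possible because $\mathcal A$ is finite and the Lipschitz bound is known. Probe at $x'$. Barring a surprise, all values of the probe lie on one $\ell\in\mathcal A$. The forward and backward differences then coincide, so $\nabla\ell$ is a subgradient at $x'$. Therefore $\ell\le f$ on $Q$, and $\ell(c)=f(c)$.

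Suppose that the search finishes without a surprise. Let $\mathcal B\subseteq\mathcal A$ be its cuts and $\hat c$ its output. The function $\max_{\ell\in\mathcal B}\ell$ attains its minimum over $Q$ at the projection $v$ of a vertex of its epigraph, and $v\in S$. Some cut $\ell_c$, made at a centerpoint $c$, removed $v$. Hence

$$f^*\ge\max_{\ell\in\mathcal B}\ell(v)\ge\ell_c(c)=f(c)\ge f(\hat c).$$

The $y^*$-gap is zero, and $\hat c$ is a minimizer. Each of the at most $p+1$ phases uses $O(d^2\log(2|S|))$ queries. ∎

### 3.3 $\Delta$-Frame: Minimization of general semialgebraic functions

Curved sheets have infinitely many tangents, so we no longer have a finite list of vertices. We build a finite list of approximate sublevel sets in its place.

It is convenient to extend $f$ to $\mathbb R^d$. After one query we may assume $f(0)=0$. Define

$$F(x)=m\,f(x/m)+3(m-1),\qquad m=\max\{1,\|x\|_\infty\}.$$

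The perspective $mf(x/m)$ is jointly convex, 1-Lipschitz in $x$, and 2-Lipschitz in $m$. The displayed expression thus increases with $m$, and $F$ is its minimum over $m\ge\max\{1,\|x\|_\infty\}$. It follows that $F$ is convex and 6-Lipschitz. Also,

$$F(x)\ge f(x/m)+2(m-1). \tag{2}$$

So an $\varepsilon$-minimizer $x$ of $F$ gives the $\varepsilon$-minimizer $x/m$ of $f$. A value of $F$ costs one query, and the extended family is simple, with the same parameters. From now on we write $f$ for $F$.

#### 3.3.1 Frames

Let $K_\tau=\{x:f(x)\le f^*+\tau\}$. By (2), $K_\tau\subseteq(1+\tau/2)Q$.

A *frame* is an affine map $X(z)=c+Az$, where $A$ is lower triangular with positive diagonal. We identify it with the matrix $\begin{pmatrix}1&0\\c&A\end{pmatrix}$. Frames form a group. They also form a convex set of dimension $D=d(d+3)/2$.

At a *level* $\tau\in(0,1]$, we call $X$

* *tight* if $X(dB)\subseteq K_\tau\subseteq X(4d^2B)$;
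* *$r$-rough* if $X(B)\subseteq K_{r\tau}$ and $K_\tau\subseteq X(rB)$.

Fix the constants

$$\kappa=2+d\ln(8d^3),\qquad M=\lceil d\,e^{\kappa+4}\rceil,\qquad R=16dM.$$

**Lemma 5 (Testing a frame).** There is a procedure `test(X, τ)` that uses $O(d^5\log 2d)$ queries and, barring a surprise, does one of the following.

1. It accepts, and $X$ is $(R/4)$-rough at level $\tau$.
2. It rejects, and returns an affine function $\lambda$ such that $\lambda(Y)<\lambda(X)$ for every frame $Y$ that is tight at level $\tau$.

*Proof.* The procedure does not use $f^*$, so in the analysis we take $f^*=0$. Define

$$\Phi(Y)=\max_{j,\pm}f(Y(\pm d e_j)),\qquad \Psi(Y)=\Phi(Y)/\tau-\ln\det Y.$$

Query $y=\Phi(X)$. By convexity, $f\le y$ on $X(Q)$.

Run `search`, with $\delta=\tau$, on the image under $X$ of the integer points of $MQ$. Do the same for each of the $2d$ facets of $MQ$. Since $\log M=O(d\log2d)$, Lemma 3 gives the stated cost. Reject if

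* (a) a facet search returns a value at most $y+2\tau$, or
* (b) the full search returns a value at most $y-M\tau$.

*Acceptance.* Suppose that $f(X(z))\le y+\tau$ and $\|z\|_\infty=2M$. An integer point nearest to $z/2$ lies on a facet of $MQ$, and is the midpoint of $z$ and a point of $Q$. Its value is at most $y+\tau$, so (a) would hold. By convexity,

$$K_\tau\subseteq\{f\le y+\tau\}\subseteq X(2MQ).$$

Applying the same rounding to a minimizer gives an integer point of $MQ$ with value at most $y/2$. Since (b) fails, $y/2+\tau>y-M\tau$, and so $y\le4M\tau$. Thus $X$ is $(R/4)$-rough.

*Rejection.* Let $Y$ be tight, and let $C\subseteq K_{u\tau}$ be a convex body. Dilating $K_\tau$ about a minimizer gives

$$\operatorname{vol}C\le(1+u)^d(8d^2)^d\det Y.$$

Since $\Phi(Y)\le\tau$ and $d\ln(1+u)\le d\ln d+1+u$, we obtain

$$\Psi(Y)\le u-\ln\operatorname{vol}C+\kappa. \tag{3}$$

Let $X(z)$ be the point that caused the rejection. In case (a), take $C=X(\operatorname{conv}(Q\cup\{z\}))$ and $u=y/\tau+2$. Then $\operatorname{vol}C\ge(M/d)\det X$. In case (b), take $C=X((z+Q)/2)$ and $u=y/\tau-M/2$. Then $\operatorname{vol}C=\det X$. In both cases (3) gives $\Psi(Y)\le\Psi(X)-2$.

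Let $v\in\{\pm de_j\}$ attain $\Phi(X)$, and take a $\tau$-cut $\ell$ at $X(v)$ that is valid on $2Q$. Set

$$\lambda(Y)=\ell(Y(v))/\tau-\ln\det X-\sum_i(Y_{ii}/X_{ii}-1).$$

For tight $Y$ we have $Y(v)\in2Q$, so concavity of $\ln$ gives $\lambda(Y)\le\Psi(Y)\le\Psi(X)-2$. On the other hand, $\lambda(X)\ge\Psi(X)-1$. ∎

#### 3.3.2 Few frames avoid a surprise

The velocity of a moving frame is $W=X^{-1}\dot X$. It is an affine map $W(z)=w+Lz$ with $L$ lower triangular, and its matrix is $\begin{pmatrix}0&0\\w&L\end{pmatrix}$. Velocities form a vector space of dimension $D$, and $\dot X(z)=AW(z)$.

The next lemma chooses $D+1$ points such that any motion of the frame changes the differences between their values.

**Lemma 6 (Pinning a frame).** There are a finite set $G\subset\mathbb R^d$ and a number $\Lambda$, depending only on $d$ and satisfying $|G|,\Lambda\le2^{(2d)^{O(1)}}$, with the following property.

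Let $X$ be $R$-rough at level $\tau$, with $X(G)\subset U$. A procedure `pin(X, τ)` makes $D+1$ probes. Barring a surprise, it finds $z_0=0$ and $z_1,\dots,z_D\in G$, together with triples $(X(z_i),y_i,g_i)\in Z$. These satisfy $\tau\le y_i-y_0\le\Lambda$ for $i\ge1$, and

$$\|W\|\le\Lambda\sum_{i=1}^D\frac{|\langle g_i,AW(z_i)\rangle-\langle g_0,AW(z_0)\rangle|}{y_i-y_0}\qquad\text{for every velocity }W. \tag{4}$$

*Proof.* Put $\rho=13R^2$ and $T=2d(12\rho)^d$. Let $G$ consist of the points of $(8dT)^{-1}\mathbb Z^d$ of norm at most $3\rho T$.

Write $h(z)=(f(X(z))-f^*)/\tau$. Then $0\le h\le R$ on $B$, and $\{h\le1\}\subseteq RB$. Convexity along the segment to a minimizer gives

$$h(z)\ge\|z\|/(3R)\qquad\text{when }\|z\|>3R.$$

For a probe at $X(z)$, write $q=A^{\mathsf T}g/\tau$. Make the probe accurate enough that

$$h(v)\ge h(z)+\langle q,v-z\rangle-1\qquad\text{for all }v\in B.$$

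At $z_0=0$ this gives $\|q_0\|\le2R$. If $\|z\|\ge12R^2$, then $h(z)\ge4R$, and taking $v=u+q/(2\|q\|)$ gives

$$\langle q,z-u\rangle\ge\tfrac12\big(h(z)+\|q\|\big)\qquad\text{for all }u\in\tfrac12B. \tag{5}$$

*Claim.* Given a velocity $W$ of norm 1, we can choose $z\in G$, with $\|z\|\ge12R^2$, whose probe satisfies

$$|\langle q,W(z)\rangle-\langle q_0,W(0)\rangle|\ge\frac{h(z)+\|q\|}{4T}. \tag{6}$$

Put $b=\langle q_0,W(0)\rangle$, so that $|b|\le2R$. Replacing $W$ by $-W$ if necessary, assume $b\le0$. We look for a distant solution $z$ of

$$z-\alpha W(z)=u,\qquad |\alpha|\le T,\quad u\in\tfrac14B. \tag{7}$$

Case 1) Some diagonal entry of $L$ has absolute value at least $1/T$. Let $\alpha_0$ be a number closest to zero for which $I-\alpha_0L$ is singular. Since $L$ is triangular, $|\alpha_0|\le T$. As $\alpha$ moves from $0$ to $\alpha_0$, the solutions of (7) become unbounded. By continuity, one of them has $\|z\|=2\rho T$.

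Case 2) All diagonal entries of $L$ have absolute value below $1/T$. Then $I-\alpha W$ is invertible for $0\le\alpha\le T$, and $\det(I-TW)\le2^d$.

Suppose that all solutions with $\alpha=T$ lie in $\rho B$. Then $(I-TW)^{-1}$ has operator norm at most $6\rho$, so every singular value of $I-TW$ is at least $1/(6\rho)$. By the determinant bound, the largest is at most $(12\rho)^d$. But the largest is at least $T/\sqrt d-1>(12\rho)^d$, a contradiction. By continuity, some solution has $\|z\|=\rho$ and $\alpha>0$.

In either case, round $z$ to the nearest point of $G$, and redefine $u=z-\alpha W(z)$. This moves $z$ by at most $1/(16T)$ and $u$ by at most $1/8$. So (5) applies, with $z-u=\alpha W(z)$.

In Case 1, $|\langle q,W(z)\rangle|\ge(h(z)+\|q\|)/(2T)$. Also $h(z)\ge8RT$, so $|b|\le h(z)/(4T)$, and (6) follows. In Case 2, $\langle q,W(z)\rangle\ge(h(z)+\|q\|)/(2T)$ and $b\le0$, which again gives (6). This proves the claim.

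Now define linear forms

$$\varphi_i(W)=\frac{\langle q_i,W(z_i)\rangle-\langle q_0,W(0)\rangle}{h(z_i)+\|q_i\|}.$$

For $i=1,\dots,D$, choose $z_i$ by applying the claim to a unit velocity in the kernels of $\varphi_1,\dots,\varphi_{i-1}$. These kernels do not depend on the unknown $f^*$.

Each $\varphi_i$ has norm at most $4\rho T$, and lies at distance at least $1/(4T)$ from the span of the earlier forms. The matrix with these rows therefore has determinant at least $(4T)^{-D}$ in absolute value. Its least singular value is at least $(4T)^{-D}(4\rho T\sqrt D)^{1-D}$. Together with

$$\tau\le y_i-y_0\le\tau\big(h(z_i)+\|q_i\|\big),$$

this proves (4) for a suitable $\Lambda$.

Finally, $X(B)\subseteq(1+R/2)Q$ and the Lipschitz bound give $y_i-y_0\le18R\rho T$. Take $\Lambda$ at least this large. ∎

We use the levels $\tau_k=2^{-k}$ for $0\le k\le n$, where $n=\lceil\log(R/\varepsilon)\rceil$.

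**Lemma 7 (A short list of frames).** In each phase there is a list $\mathcal L$ of at most $2^{s^{O(1)}}n^D$ frames, chosen without queries, with two properties.

1. For every member of the family, $\mathcal L$ contains a frame that is tight at level $\tau_0$.
2. If `pin` is run at level $\tau_k$ under the assumptions of Lemma 6 and meets no surprise, then $\mathcal L$ contains a frame that is tight for $f$ at level $\tau_k$.

*Proof.* Let $\eta=2^{-s^{O(1)}}$ be a small number, fixed below. Cover $[2^{-n},\Lambda]$ by $O((n+\log\Lambda)/\eta)$ intervals of the form $[a,(1+\eta)a]$.

Fix points $z_1,\dots,z_D\in G$ and left endpoints $a_1,\dots,a_D$ of such intervals. Let $\Gamma$ be the set of tuples $(X,y_0,\dots,y_D,g_0,\dots,g_D)$ that satisfy (4) and

$$(X(z_i),y_i,g_i)\in Z\quad(i\ge0),\qquad \pi_i:=\frac{y_i-y_0}{a_i}\in[1,1+\eta]\quad(i\ge1).$$

Every output of `pin` lies in such a set $\Gamma$. Each $\Gamma$ is simple. Its size bound does not depend on $z_i$, $a_i$ or $\eta$, which enter only as coefficients.

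Choose one point in each connected component of each $\Gamma$, and let $X_0$ denote its frame. By (F2), this gives at most $2^{s^{O(1)}}n^D$ frames.

*Step 1: throughout the component, $\|X_0^{-1}X-I\|\le1/4$.*

Let $\Gamma_0$ be the subset of $\Gamma$ where this inequality holds, and let $\xi$ be an entry of $X_0^{-1}X$. Along any $C^1$ curve in $\Gamma_0$, equation (1) gives $\dot y_i=\langle g_i,AW(z_i)\rangle$. The derivative of $X_0^{-1}X$ is $X_0^{-1}XW$. Hence, by (4),

$$|\dot\xi|\le2\|W\|\le2\Lambda\sum_i|\dot\pi_i|. \tag{8}$$

We use this to bound the Lebesgue measure of $\xi(\Gamma_0)$. The set $\Gamma_0$ is an increasing union of compact simple sets with a common size bound. To obtain the $j$th set, replace the signs $P>0$ and $P<0$ by $P\ge1/j$ and $P\le-1/j$, and intersect with the ball of radius $j$. It suffices to bound the measure for one such compact set $C$.

For $\zeta\in\xi(C)$, let $\gamma(\zeta)$ be the lexicographically least point of $C$ with $\xi=\zeta$. The graph of $\gamma$ is simple by (F1), and $\gamma$ is $C^1$ outside a finite set. By (F2), each level set of $\pi_i\circ\gamma$ has at most $2^{s^{O(1)}}$ isolated points. Since $\pi_i$ ranges over an interval of length $\eta$, a change of variables gives

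$$\int|(\pi_i\circ\gamma)'|\,d\zeta\le2^{s^{O(1)}}\eta.$$

Along $\gamma$ we have $\dot\xi=1$. Integrating (8) shows that $\xi(C)$, and hence $\xi(\Gamma_0)$, has measure at most $2^{s^{O(1)}}\eta$. Fix $\eta$ so that this is less than $1/(4D)$.

If the component left $\Gamma_0$, a path in $\Gamma_0$ would join the chosen point to a point with $\|X_0^{-1}X-I\|=1/4$. Along it, some entry $\xi$ would cover an interval of length at least $1/(4D)$. This is impossible.

*Step 2: rounding.*

If $X$ is $R$-rough and $\|X_0^{-1}X-I\|\le1/4$, then $X_0(\frac12B)\subseteq X(B)$ and $X(RB)\subseteq X_0(2RB)$. So the frame $Y(z)=X_0(z/2)$ is $4R$-rough at the same level. Collect all these frames $Y$, together with the identity, which is $4R$-rough at level 1 for every member of the family.

For a $4R$-rough frame $Y$, the body $K=Y^{-1}(K_\tau)$ lies in $4RB$. It also contains a ball of radius $1/(4R)$, obtained by contracting $B$ toward a minimizer. John's ellipsoid theorem and Cholesky factorization give a frame $J$ with

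$$J(2dB)\subseteq K\subseteq J(2d^2B).$$

The entries of $J$ and $J^{-1}$ are bounded by $(dR)^{O(1)}$. Rounding $J$ to a grid of mesh $(dR)^{-O(1)}$ gives a frame $J'$ with $\|J^{-1}J'-I\|\le1/4$. Then $J'(dB)\subseteq K\subseteq J'(4d^2B)$, so $YJ'$ is tight.

There are only $(dR)^{O(D)}$ possible frames $J'$. Let $\mathcal L$ consist of all the products $YJ'$. ∎

#### 3.3.3 $\Delta$-Frame

Order the list $\mathcal L$. The *profile* of $\theta\in\Theta$ is the map $P:\{0,\dots,n\}\to\mathcal L\cup\{\bot\}$ in which $P(k)$ is the first frame of $\mathcal L$ that is tight for $f_\theta$ at level $\tau_k$. We set $P(k)=\bot$ if there is none.

Each phase eliminates profiles as follows.

```
def Δ-Frame_phase():        # any surprise starts a new phase
  C = the set of all distinct profiles
  while True:
    k = the largest index with P(k) ≠ ⊥ for at least half of C
    X = a centerpoint of the multiset {P(k) : P in C, P(k) ≠ ⊥}
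    if test(X, τ_k) rejects and returns λ:
      remove from C all P with P(k) ≠ ⊥ and λ(P(k)) ≥ λ(X)
    elif k == n:
      return X(0)
    else:
      translate X slightly so that X(G) ⊂ U
      pin(X, τ_{k+1})
      remove from C all P with P(k+1) = ⊥
```

**Theorem 8 ($\Delta$-Frame query bound).** For a family of size $s$ with $p$ parameters, and for $0<\varepsilon\le1/4$, $\Delta$-Frame finds an $\varepsilon$-minimizer after at most

$$O\big(p^2d^9\log(2d)\,\log\log(1/\varepsilon)\big)+s^{O(1)}$$

function queries. The implied constants are absolute.

*Proof.* For a fixed frame and level, the set of parameters for which the frame is tight is simple, by (F1). A profile is determined by membership in $(n+1)|\mathcal L|$ such subsets of $\mathbb R^p$. By (F2) and Lemma 7, initially

$$\ln|C|\le O(pD\log n)+s^{O(1)}. \tag{9}$$

The index $k$ exists because $P(0)\ne\bot$ for every profile. The centerpoint is a frame because frames form a convex set.

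Case 1) The test rejects. By Lemma 5, the true profile is kept. By the centerpoint property, at least a fraction $1/(2D+2)$ of $C$ is removed.

Case 2) The test accepts and $k<n$. Then $X$ is $(R/2)$-rough at level $\tau_{k+1}$. Translating it by a vector $b$ with $\|b\|\le\tau_{k+1}$ and $\|A^{-1}b\|\le1$ leaves it $R$-rough. Since $U$ is open and dense and $G$ is finite, some such translation gives $X(G)\subset U$.

If `pin` meets no surprise, Lemma 7 shows that the true profile has $P(k+1)\ne\bot$, so it is kept. By the maximality of $k$, more than half of $C$ is removed.

Case 3) The test accepts and $k=n$. Then $f(X(0))-f^*\le R2^{-n}\le\varepsilon$.

The true profile always remains, so a phase has $O(D\ln|C|+1)$ iterations, with $\ln|C|$ as in (9). Each iteration costs $O(d^5\log2d)$ queries, and there are at most $p+1$ phases. The result follows from $D=O(d^2)$ and $\log n\le\log\log(1/\varepsilon)+O(\log2d)$. ∎

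Many losses use exponentials and logarithms. Finite formulas built from these and the operations of Example 1 are definable in an o-minimal structure (Wilkie, 1996). This is a first-order structure on the real field in which every definable subset of $\mathbb R$ is a finite union of points and intervals.

**Theorem 9 (Exponentials and logarithms).** For a family with $p$ parameters that is definable in an o-minimal structure on the real field, Theorem 8 holds with the additive term $s^{O(1)}$ replaced by a constant depending on the family.

*Proof.* Replace "simple" by "belonging to a definable family of sets that is fixed independently of $\varepsilon$ and of the answers". This property is preserved by first-order definitions.

Fact (F3) and the uniform bound on the number of connected components hold in every such structure (van den Dries, 1998). In Step 1 of Lemma 7, definable choice gives the section $\gamma$ directly on $\xi(\Gamma_0)$, uniformly in the parameters, so compact approximation is not needed. Thus $\eta$ depends only on the family, and $|\mathcal L|\le C_1n^D$.

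Finally, $m$ members of a definable family of subsets of $\mathbb R^p$ realize at most $C_2m^p$ membership patterns (Aschenbrenner et al., 2016). Here $C_1$ and $C_2$ depend only on the family. This gives (9) with a constant in place of $s^{O(1)}$. The rest of the proof is unchanged. ∎

**Remark 10 (Unknown program length).** The stopping tests of both algorithms are valid for every 1-Lipschitz convex function, even one outside the assumed family. For the circuits of Example 1, we can therefore try $t=1,2,4,\dots$, abandoning a guess when it becomes inconsistent or exceeds its query bound. The total cost remains polynomial in $d$ and the true circuit size, multiplied by $\log\log(1/\varepsilon)$ for $\Delta$-Frame.

### 3.4 Lower bounds and comparison with quasiconvex line search

In this subsection $d=1$. The algorithm may be randomized, makes at most $N$ queries, and must succeed with probability at least $1/2$ on each function. A query may also reveal both one-sided derivatives.

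**Theorem 11 (The double logarithm is necessary).** For every $p\ge1$, there is a family of convex piecewise quadratics with $p+1$ parameters, computed by circuits with $O(p)$ gates, with the following property. If $\log(1/\varepsilon)\ge(100p)^2$, then finding an $\varepsilon$-minimizer requires

$$N\ge\tfrac p8\log\log(1/\varepsilon).$$

*Proof.* For $0<\gamma\le a\le1/4$, define

$$v_a(x)=\max\{-\gamma x,\ x^2-(a-x)_+^2-(x-1)_+^2\}.$$

This function is convex and 2-Lipschitz on $\mathbb R$. Its minimizer is $x_a=a^2/(2a+\gamma)\in[a/3,a/2]$, and $v_a(x)\ge v_a(x_a)+\gamma|x-x_a|$. On each side of the interval $I_a=(a/4,a]$, it is given by a formula that does not involve $a$.

Put $w=\gamma^2/100$ and $\beta=\gamma w/4$. Define functions indexed by sequences, starting from $f_\emptyset=0$, by

$$f_{a,\mathbf b}(x)=\max\Big\{v_a(x),\ v_a(x_a)+3w+\beta f_{\mathbf b}\Big(\frac{x-x_a}{w}\Big)\Big\}.$$

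We check inductively that these functions are convex and 2-Lipschitz, vanish at 0, and have a minimizer in $[0,1]$. The second term is $(\gamma/2)$-Lipschitz, and exceeds the first by $3w$ at $x_a$. It is therefore the larger term when $|x-x_a|\le w$. It is strictly smaller outside $I_a$, where $|x-x_a|\ge\gamma/12$. The listed properties follow, and so does

$$\min f_{a,\mathbf b}=v_a(x_a)+3w+\beta\min f_{\mathbf b}.$$

The *depth* of $x$ for $(a,\mathbf b)$ is 0 if $x\notin I_a$. Otherwise it is one plus the depth of $(x-x_a)/w$ for $\mathbf b$. For the empty sequence the depth is 0.

A point outside $I_a$ has error at least $\gamma^2/12-3w>\beta$. At any point, the error is at least $\beta$ times the error of the rescaled point for $f_{\mathbf b}$. So for a sequence of length $p$, every point with error below $\beta^p$ has depth $p$.

The family consists of the functions $f_{a_1,\dots,a_p}/2$ on $[-1,1]$, with parameters $\gamma,a_1,\dots,a_p$. Take $m=\lfloor\log(1/\varepsilon)/(12p)\rfloor$ and $\gamma=4^{-m}$, so that $\varepsilon<\beta^p/2$. Draw the $a_i$ independently and uniformly from $\{4^{-1},\dots,4^{-m}\}$. The corresponding intervals $I_a$ are disjoint. Hence a point known to have depth $r$ determines $a_1,\dots,a_r$, and any given output succeeds on at most one instance.

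Fix the algorithm's random choices, and let $r_j$ be the largest depth among its first $j$ queries. The answer to query $j$ is determined by the earlier history, by $r_j$, and by one bit giving the side of the first interval that the query misses. There are at most $2^{N+p}$ nondecreasing sequences $(r_j)$, and so at most $2^{2N+p}$ outputs.

Success with probability $1/2$ thus requires $2^{2N+p}\ge m^p/2$. The result follows from $m\ge\sqrt{\log(1/\varepsilon)}\ge100$. ∎

**Theorem 12 (Unimodality is not enough).** There is a two-parameter semialgebraic collection of 1-Lipschitz, strictly unimodal functions on $[-1,1]$, each with three linear pieces, for which finding an $\varepsilon$-minimizer requires $\Omega(\log(1/\varepsilon))$ queries.

*Proof.* For $0<\gamma\le1/20$ and $0\le a\le1/2$, take

$$f(x)=\max\big\{-\gamma x,\ \min\{x-(1+\gamma)a,\ \gamma(x+3)\}\big\}.$$

The function follows $-\gamma x$ up to its minimizer $a$. It then rises with slope 1 over an interval of length at most $5\gamma$, and afterwards follows $\gamma(x+3)$.

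Let $\gamma=\sqrt\varepsilon$, and draw $a$ uniformly among the multiples of $10\gamma$ in $[0,1/2]$. An $\varepsilon$-minimizer lies within $\gamma$ of $a$, so it identifies $a$. The steep intervals are disjoint, so each query has at most three possible answers. Therefore $3^N\ge1/(40\sqrt\varepsilon)$. ∎

The two constructions show where convexity helps. A unimodal function can hide its informative piece in any of $\varepsilon^{-\Omega(1)}$ positions. For a convex function from a fixed family, Lemma 7 leaves only polylogarithmically many positions in each phase.

## 4 Conclusion

For Lipschitz convex functions from a semialgebraic family of size $s$, $\Delta$-Frame reaches accuracy $\varepsilon$ with $s^{O(1)}\log\log(1/\varepsilon)$ exact function values. In the piecewise-linear case, $\Delta$-Vertex closes the $y^*$-gap completely with $s^{O(1)}$ values. The dependence on $\varepsilon$ is optimal, and neither result extends to unimodal functions.

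We have not optimized the polynomial factors. For line search, the best coefficient of $\log\log(1/\varepsilon)$ lies between order $p$ and order $p^2$. Both algorithms use exact values and manipulate exponentially large lists. Whether similar bounds hold with rounded values, or with efficient computation for useful subfamilies, is left open.

## Appendix: Table of notation

| Symbol | Meaning |
|---|---|
| $d,\ p,\ s$ | dimension, number of parameters, size of the family |
| $Q,\ B$ | the cube $[-1,1]^d$ and the Euclidean unit ball |
| $V$ | parameters consistent with all surprises so far |
| $E,\ Z$ | expected values, and expected values with their slopes |
| $U$ | open dense set over which $E$ consists of disjoint sheets |
| $K_\tau$ | the sublevel set $\{f\le f^*+\tau\}$ |
| $X,\ W$ | a frame and a velocity |
| $D$ | dimension $d(d+3)/2$ of the set of frames |
| $\kappa,\ M,\ R,\ \Lambda,\ G$ | constants and a grid depending only on $d$ |
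| $\tau_k,\ n$ | the level $2^{-k}$, and the index of the last level |
| $\mathcal L,\ P$ | the list of frames of a phase, and a profile |
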